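\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]

\title{Lower bounds for the simplex method with the largest distance rule in terms of the ratio of column norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study how far Kitahara's bounds for the largest distance rule can be improved. These bounds are proportional to $1/\beta$, where $\beta$ is the ratio of the smallest to the largest column norm of the $m\times n$ constraint matrix. Let $\kappa$ bound the ratio of any two positive elements of basic feasible solutions. For $n\ge2m$, $\kappa\ge2$ and $n\kappa/\beta\le2^{m/500}$, we construct a degenerate problem on which the rule, with the lexicographic ratio test, generates $\Omega((n-m)m\kappa/\beta)$ different basic feasible solutions under every scaling of the rows and columns. This attains one of the bounds up to a constant factor and the other up to its logarithmic factor. Nondegenerate problems behave differently. For fixed $\kappa>1$, at most $m$ constraints, at most $2m$ variables and $2^{-\sqrt m}\le\beta\le2^{-(\log m)^3}$, the worst-case number of iterations is $\beta^{-1+\Theta(1/\log m)}$. We also show that no row transformation computed from the constraint matrix alone prevents exponential behavior, even for $\kappa=2$.
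\end{abstract}

\section{Introduction}
\subsection{Background}
The largest distance rule of Pan \cite{pan2008} is a pivoting rule for linear programming problems (LPs) that divides each reduced cost by the norm of its column in the constraint matrix. The norms need to be computed only once, and good computational results have been reported \cite{pan2008,pan2010}. Unlike Dantzig's rule, it does not depend on the units of the variables, but it does depend on how the equations are written.

Kitahara \cite{kitahara2025} extended the analysis of Kitahara and Mizuno \cite{km2013} to this rule. He bounded the number of different basic feasible solutions (BFSs) that it generates by
\begin{equation}\label{upper}
\left\lceil\frac{m\gamma}{\beta\delta}\log\frac{c^\top x^0-z^*}{c^\top\bar x-z^*}\right\rceil
\quad\text{and}\quad
(n-m)\left\lceil\frac{m\gamma}{\beta\delta}\log\frac{m\gamma}{\delta}\right\rceil .
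\end{equation}
Here $m$ and $n$ count the constraints and the variables, $\gamma$ and $\delta$ are the largest and smallest positive elements of BFSs, and $\beta$ is the ratio of the smallest to the largest column norm. The numbers $c^\top x^0$, $z^*$ and $c^\top\bar x$ are the initial, best and second best objective values of BFSs.

Dantzig's rule satisfies the same bounds without the factor $1/\beta$, and this factor can be exponentially large even when $\gamma/\delta$ is small. It is therefore natural to ask whether it belongs to the rule or only to the analysis, and whether preprocessing can remove it.

\subsection{Main contributions}
We answer these questions in three parts.

First, the factor $1/\beta$ is needed, and it is needed together with all the other polynomial factors. Let $n\ge2m$, $\kappa\ge2$ and $n\kappa/\beta\le2^{m/500}$. We construct an LP with $\gamma/\delta\le\kappa$ on which the rule, with the lexicographic ratio test, generates $\Omega((n-m)m\kappa/\beta)$ BFSs (Theorem \ref{thm:main}). No scaling of the rows and columns reduces this number. In this range, the first bound in \eqref{upper} is tight up to an absolute constant, and at most the logarithm can be saved in the second. For $n=2m$ and $\kappa=2$, the rule can generate $2^{\Omega(m)}$ BFSs on a problem where Dantzig's rule generates $O(m^2\log m)$.

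Second, this example is degenerate, and exact linear growth in $1/\beta$ requires degeneracy when $\gamma/\delta$ is bounded and $\beta$ is very small. For nondegenerate LPs we lower the exponent of $1/\beta$, and we give examples which show that the saving has the right order. For fixed $\kappa>1$, at most $2m$ variables and $2^{-\sqrt m}\le\beta\le2^{-(\log m)^3}$, the correct exponent is $1-\Theta(1/\log m)$ (Corollary \ref{cor:exponent}).

Third, we consider general row operations. If the feasible region is bounded and contains a positive vector, orthonormalizing the rows gives $1/\beta\le\sqrt n\,\gamma/\delta$. Without the positive vector, no such remedy exists. We give a matrix for which every choice of norm leads to exponentially many BFSs for some right-hand side and objective, although $\gamma/\delta\le2$ (Theorem \ref{thm:norm}).

\subsection{Notations and the structure of the paper}
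We write $e_j$ for the $j$th unit vector and $\log$ for the natural logarithm. The norm $\|\cdot\|$ is Euclidean unless stated otherwise.

Section 2 fixes the setting and reviews related work. Section 3 develops two tools and then proves the three results in the above order. Section 4 contains concluding remarks.

\section{Preliminaries and existing research}
\subsection{Linear programming and the simplex method}
We consider the problem
\begin{equation}\label{primal}
\min\ c^\top x\quad\text{subject to}\quad Ax=b,\ x\ge0,
\end{equation}
where $A\in\mathbb R^{m\times n}$ has columns $a_j$. A basis $B$ determines a dual vector $y$ by $A_B^\top y=c_B$, and reduced costs $\bar c_j=c_j-a_j^\top y$. A variable is \emph{improving} if $\bar c_j<0$. If $x$ is the basic solution of $B$ and $Ax'=b$, then
\begin{equation}\label{identity}
c^\top x-c^\top x'=-\sum_{j\notin B}\bar c_jx'_j .
\end{equation}
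The problem is \emph{nondegenerate} if every BFS has $m$ positive elements.

\subsection{Pivoting rules}
Given nonzero weights $w_j$, the \emph{score} of variable $j$ is $-\bar c_j/|w_j|$. The \emph{$w$-rule} enters an improving variable of maximum score. Dantzig's rule is the case $w_j=1$, and the \emph{largest distance rule} is the case $w_j=\|a_j\|$. Ties between entering variables may be broken arbitrarily.

The leaving variable is chosen by the lexicographic ratio test \cite{dow1955}. This is the ratio test for the right-hand side $b+A_{B^0}(\varepsilon,\varepsilon^2,\dots,\varepsilon^m)^\top$, where $B^0$ is the initial basis, listed in order of the indices, and $\varepsilon>0$ is sufficiently small. Among our results, only Theorem \ref{thm:main} depends on this convention.

Suppose that $(A,b,c)$ is replaced by $(TAD,Tb,Dc)$, where $T$ is nonsingular and $D$ is positive diagonal. Then $x$ becomes $D^{-1}x$ and $\bar c$ becomes $D\bar c$, while the feasible bases and the outcome of the ratio test stay the same. The scores of the largest distance rule become $-\bar c_j/\|Ta_j\|$, which do not involve $D$. We call the replacement a \emph{scaling} if $T$ is also positive diagonal.

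\subsection{Parameters}
The parameters $\gamma$ and $\delta$ are the largest and smallest positive elements over all BFSs of \eqref{primal}, and $\kappa$ denotes an upper bound on $\gamma/\delta$. The \emph{column ratio} is
\[
\beta=\frac{\min_j\|a_j\|}{\max_j\|a_j\|}.
\]
When a statement holds under every scaling, its parameters refer to the problem before scaling.

\subsection{Assumptions}
As in \cite{kitahara2025}, the data are real, $A$ has rank $m$ and no zero column, an optimal solution exists, and the method starts from a given feasible basis whose BFS is not optimal. All our examples satisfy these assumptions.

\subsection{Previous research}
Kitahara and Mizuno \cite{km2013} proved the bounds \eqref{upper}, without $\beta$, for Dantzig's rule. The closest earlier lower bounds are also theirs \cite{km2011,km2011b}. In particular, they gave a variant of the Klee--Minty problem \cite{klee1972} on which Dantzig's rule takes $\gamma/\delta=2^m-1$ iterations. Normalizing its columns turns it into an exponential example for the largest distance rule. That example has $\beta=1$ and an exponentially large $\gamma/\delta$, so it says nothing about the role of $\beta$.

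Black \cite{black2026} proved exponential lower bounds for the steepest edge rule in any norm. His norms are applied to edge directions rather than to columns. His idea of making the relevant vectors almost parallel is the model for Lemma \ref{lem:realize} and Theorem \ref{thm:norm}.

We use several other known ideas. Our counters are deformed products of Klee--Minty type \cite{amenta1999,klee1972}. Describing pivots as switches of a policy is standard in lower bounds based on Markov decision processes; see, for example, \cite{disser2023}. A clock that drives a circuit inside a run of the simplex method was used by Fearnley and Savani \cite{fearnley2015}.

\section{Analysis of the largest distance rule}
\subsection{Technical results}
Our examples are built from \emph{triangular} problems. The rows are called \emph{nodes}, and each node $v$ has one or more \emph{actions}. An action $j$ of $v$ is an affine function
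\[
\ell_j(y)=c_j-\sum_{v'<v}a_{v'j}\,y_{v'} .
\]
It represents a variable with cost $c_j$ and column $a_j=e_v+\sum_{v'<v}a_{v'j}e_{v'}$. The action \emph{refers to} $v'$ if $a_{v'j}\ne0$. The variables are numbered in the order of their nodes.

A \emph{policy} $\pi$ chooses one action $\pi(v)$ at each node. It is a basis with a unit upper triangular matrix. Its dual vector is given recursively by $y_v=\ell_{\pi(v)}(y)$, and we call $y_v$ the \emph{value} of $v$. An action $j$ of $v$ has reduced cost $\ell_j(y)-y_v$. A \emph{switch} changes the action of one node.

\begin{lemma}\label{lem:switch}
Let the initial basis be a policy. If a switch to an improving action $j$ turns a feasible policy $\pi$ into a feasible policy $\pi'$, then the pivot at $\pi$ with entering variable $j$ leads to $\pi'$. Every sequence of improving switches is finite.
\end{lemma}
\begin{proof}
The matrix $A_\pi^{-1}A_{B^0}$ is unit upper triangular. Hence the perturbation adds $\varepsilon^v+O(\varepsilon^{v+1})>0$ to the basic variable of node $v$, and the same holds for $\pi'$. Thus $\pi$ and $\pi'$ are adjacent nondegenerate feasible bases of the perturbed problem, which proves the first claim. An improving switch at $v$ decreases $y_v$ and keeps all earlier values, so no policy is repeated.
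\end{proof}

The next lemma turns weights into column norms.

\begin{lemma}\label{lem:realize}
Suppose that the first row $w$ of $A$ has no zero element. For each $v\ge2$, replace the $v$th equation by the first equation plus $\eta$ times the $v$th equation. If $\eta>0$ is sufficiently small, then under every scaling of the new problem, each choice of the largest distance rule is a possible choice of the $w$-rule for the original problem. The new column norms tend to $\sqrt m\,|w_j|$ as $\eta\to0$.
\end{lemma}
\begin{proof}
Every element of the new column $\hat a_j$ equals $w_j(1+O(\eta))$. For a positive diagonal matrix $T$, we therefore have
\[
\|T\hat a_j\|=\|T(1,\dots,1)^\top\|\,|w_j|\,(1+O(\eta)),
\]
uniformly in $T$. There are finitely many bases, so all strict inequalities between scores are preserved when $\eta$ is small.
\end{proof}

We reserve node 1 for this purpose. It has the single action $0$, with variable $x_0$ and weight $1$, and its row is
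\begin{equation}\label{weightrow}
x_0+\sum_{j\ne0}w_jx_j=b_1 .
\end{equation}
Every policy has $y_1=0$. Hence this row does not affect the values or the reduced costs, and we omit $y_1$ when we write actions.

\subsection{A lower bound for general problems}
\begin{theorem}\label{thm:main}
Let the positive integers $m,n$ and the real numbers $\kappa\ge2$ and $\beta\in(0,1]$ satisfy $n\ge2m$ and $n\kappa/\beta\le2^{m/500}$. There is an LP with $m$ constraints, $n$ variables, column ratio $\beta$ and $\gamma/\delta\le\kappa$, together with an initial basis, that has the following property. Under every scaling, the simplex method with the largest distance rule and the lexicographic ratio test visits all BFSs, and their number is at least
\[
\frac{(n-m)\,m\,\kappa}{120000\,\beta}.
\]
Moreover, $\log\bigl((c^\top x^0-z^*)/(c^\top\bar x-z^*)\bigr)\le n-m$.
\end{theorem}

The idea is to let the objective function run through floating-point numbers in decreasing order. The problem has two branches, each of which can store such a number. While the BFS lies in one branch, degenerate pivots write the next number into the other. A variable with a short column then moves the BFS across. A large improvement is always possible, but it is spread over many long columns, each of which has a low score.

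\paragraph{Labels.}
Fix integers $M\ge16$, $2\le k\le M$ and $2\le P\le e^M$, and a number $\omega\in(0,1]$ with
\begin{equation}\label{omega}
4\omega\le M2^{-k}<8\omega .
\end{equation}
A \emph{label} is a pair $(p,d)$ with $p\in\{1,\dots,P\}$ and $d\in\{0,1\}^k$. We list the labels in decreasing order of
\[
f(p,d)=M2^{-p}\Bigl(1+\sum_{i=1}^k d_i2^{-i}\Bigr).
\]
The successor of a label is obtained by subtracting one from the binary number $d$ or, if $d=0$, by passing to $(p+1,(1,\dots,1))$. The last digit $d_k$ alternates along the list. The predecessor $(p',d')$ of $(p,d)$ satisfies $p'\ge p-1$ and
\begin{equation}\label{step}
f(p',d')-f(p,d)=M2^{-k}2^{-p}.
\end{equation}

Take disjoint blocks of \emph{positions} $I_0=\{1,\dots,8M+1\}$ and $I_1,\dots,I_{k-1}$, where $|I_i|=2\lceil2^{-i}M\rceil+9$ for $i\ge1$. All blocks have odd size, and their union $I$ has at most $21M$ elements.

Choose words $W_1,\dots,W_P\in\{\pm1\}^{I_0}$ that differ pairwise in at least $2M$ positions. The Gilbert--Varshamov greedy argument provides them: by Hoeffding's inequality, at most a fraction $e^{-|I_0|/8}<e^{-M}$ of all words lie within distance $|I_0|/4$ of a given word. The label $(p,d)$ \emph{prescribes} the sign $W_p(r)$ at $r\in I_0$ and the sign $2d_i-1$ at $r\in I_i$ for $i\ge1$.

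For each $q\in\{1,\dots,P\}$, define
\[
\xi_{q,8M+1}=2^{-q}W_q(8M+1),\qquad
\xi_{q,r}=W_q(r)\,\frac{2^{1-q}-\xi_{q,r+1}}{3}\quad(1\le r\le8M).
\]
By downward induction, $\xi_{q,r}$ has sign $W_q(r)$ and absolute value in $[2^{-q}/3,2^{-q}]$. Also $\xi_{q,r+1}=2^{1-q}-3|\xi_{q,r}|$.

\paragraph{Control nodes.}
Node 2 is described later. It is followed by the nodes below, in the order given.
\begin{enumerate}
\item The \emph{phase node} has value $\tau$ and the constant actions $-2^q$ for $1\le q\le P$.
\item There is a \emph{table node} for each of the four functions $F(q)=0$, $2^{-q}$, $(-2)^{-q}$ and $\xi_{q,1}$. Its actions are $F(q)+4^q+2^{q+1}\tau$ for $1\le q\le P$. Subtracting the value of the first table node from those of the other three defines linear forms $\sigma$, $\zeta_0$ and $u_1$.
\item For $2\le r\le8M+1$, a \emph{decoder node} has value $u_r$ and actions $2\sigma\pm3u_{r-1}$.
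\item For $1\le i\le k+1$, \emph{counter node} $i$ has value $\zeta_i$ and actions $\pm\zeta_{i-1}$. For $r\in I_i$ with $i\ge1$, we write $u_r=\zeta_i$.
\item For $h\in\{0,1\}$, put $o_h=\sigma+(1-2h)\zeta_k$. A \emph{gate node} with value $g_h$ has actions $0$ and $o_h-\zeta_{k+1}$. For each $r\in I$ and $s\in\{\pm1\}$, a gate node with value $g_{h,r,s}$ has actions $0$ and $o_h-su_r$.
\end{enumerate}
We define the \emph{price} $\Pi_{h,r,s}=\sigma-21g_{h,r,s}+23g_h$.

A policy \emph{displays} a label $(p,d)$ and an extra digit $d_{k+1}$ as follows. The index $p$ is the action of the phase node. The digit $d_i$ is $1$ if the product of $(-1)^p$ and the signs chosen at counter nodes $1,\dots,i$ is positive, and is $0$ otherwise. A switch at counter node $i$ flips $d_i,\dots,d_{k+1}$. A switch from $p$ to $p+1$ flips all digits.

A policy is \emph{settled} if no table, decoder or gate node has an improving action. The value of each of these nodes is then the minimum of its actions. Action $q$ of a table node equals $F(q)+(2^q-2^p)^2-4^p$, which is smallest at $q=p$ because $|F|\le1/2$. At a settled policy we thus have
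\[
\sigma=2^{-p},\qquad \zeta_i=(2d_i-1)\sigma\quad(i\ge1),\qquad u_r=\xi_{p,r}\quad(r\in I_0).
\]
So every $u_r$ has the prescribed sign, and $\sigma/3\le|u_r|\le\sigma$. Furthermore, $o_h=0$ if $h=d_k$, and $o_h=2\sigma$ otherwise. Evaluating the gates gives
\begin{equation}\label{prices}
\begin{array}{ll}
\Pi_{h,r,s}=\sigma&\text{if }h\ne d_k,\\
\Pi_{h,r,s}\le-\sigma&\text{if }h=d_k,\ d_{k+1}=1,\\
\Pi_{h,r,s}=\sigma&\text{if }h=d_k,\ d_{k+1}=0,\ s\text{ is not prescribed at }r,\\
\Pi_{h,r,s}\ge8\sigma&\text{if }h=d_k,\ d_{k+1}=0,\ s\text{ is prescribed at }r.
\end{array}
\end{equation}

\paragraph{Main nodes.}
Next come two \emph{branches} $h\in\{0,1\}$, each with the following nodes.
\begin{enumerate}
\item For $r\in I$ and $s\in\{\pm1\}$, a \emph{barrier node} has value $y_{h,r,s}$. Its \emph{opening} action is $0$ and its \emph{closing} action is $\Pi_{h,r,s}$. We call the node open or closed accordingly, and prescribed if $s$ is prescribed at $r$.
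\item The \emph{exponent node} has value $E_h$ and actions
\[
M2^{-q}+\sum_{r\in I_0}y_{h,r,W_q(r)}\qquad(1\le q\le P).
\]
\item For $1\le i<k$, a \emph{digit node} has value $Y_{h,i}$ and actions
\[
t\,2^{-i}E_h+\sum_{r\in I_i}y_{h,r,2t-1}\qquad(t=0,1).
\]
\end{enumerate}
The last main node is the \emph{root}. Its actions are
\[
(1+h2^{-k})E_h+\sum_{i<k}Y_{h,i}\qquad(h=0,1).
\]
The right-hand side is $1$ at the root, $\omega$ at node 1, and $0$ elsewhere.

Node 2 has the single action $0$. This action, the actions of the control nodes and the closing actions are called \emph{hidden}. Row 2 states that the hidden variables sum to zero. Every policy has $y_2=0$, so this row does not affect values or reduced costs either.

\paragraph{Weights.}
The root actions have weight $\omega$, and the actions of exponent and digit nodes have weight $-1$. The opening action at $(h,r,s)$ has a weight that depends only on $r$ and alternates as $+1,-1,\dots,+1$ along each block. The action of node 2 has weight $1$.

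Action $q$ of the phase node has weight $4^q/8$. The actions of counter node $i\le k$ have weight $2/(2+i/k)$. At a settled policy, this has two consequences.
\begin{itemize}
\item[(a)] Counter node $i\le k$ has an improving action exactly when $d_i=1$. Its score is $(2+i/k)\sigma$.
\item[(b)] The improving phase actions are $q=p+j$ with $j\ge1$. Their scores are $8(2^j-1)4^{-j}\sigma$, which is $2\sigma$ for $j=1$ and smaller for $j\ge2$.
\end{itemize}

The remaining actions form three \emph{fast} classes. The actions of table, decoder and gate nodes have weight $\lambda^3$, the closing actions have weight $\lambda^2$, and the actions of counter node $k+1$ have weight $\lambda$. There are finitely many policies, and their reduced costs do not depend on $\lambda$. We can thus fix $\lambda>0$ so small that improving actions of these classes take precedence, in the stated order, over all other actions.

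\begin{lemma}\label{lem:bfs}
There is exactly one BFS $x(p,d)$ for each label, and there are no others. Its positive variables are action $d_k$ of the root and, in branch $d_k$, action $p$ of the exponent node, the actions $d_i$ of the digit nodes, and the opening actions of the prescribed barrier nodes. Each of them equals $1$ or $1+\sum_id_i2^{-i}$, the root variable equals $1$, and the objective value is $f(p,d)$.
\end{lemma}
\begin{proof}
Row 2 forces all hidden variables to vanish. The row of a barrier node then says that its opening variable is the sum of the exponent or digit variables that refer to it. Each such variable refers to one barrier node at each position of a block, and the weights along a block sum to $1$. These terms therefore cancel in \eqref{weightrow}. The root variables sum to $1$, so \eqref{weightrow} reduces to $x_0=0$.

It remains to find the vertices of the system formed by the main rows and their nonhidden actions. All coefficients of these actions are nonnegative. Call a node used if one of its variables is positive. The root is used, and another node is used exactly when an action with a positive variable refers to it. Hence the columns of positive variables are supported on the used rows. They are independent exactly when each used node has one positive variable. Solving the equations from the root downward gives the stated vectors.
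\end{proof}

We say that branch $d_k$ \emph{holds} $(p,d)$ if its exponent node uses $p$, its digit nodes use $d_1,\dots,d_{k-1}$, and exactly the barrier nodes prescribed by $(p,d)$ are open. If the root uses such a branch, the policy contains the support of $x(p,d)$. It is then feasible with this BFS, whatever its other actions are.

\begin{lemma}\label{lem:stable}
Consider a settled policy with $\sigma=2^{-p}$. Suppose that a branch holds a label $(p',d')$ with $p'\ge p-1$, that all its prices are positive, and that its closed nodes have price $\sigma$. Then its root action equals $f(p',d')$. Its only improving actions are opening actions, and they have score $\sigma$.
\end{lemma}
\begin{proof}
The current actions of the exponent and digit nodes refer to no closed node, which gives the first claim. The exponent node has value $M2^{-p'}\le2M\sigma$, and each of its other actions refers to at least $2M$ closed nodes. Digit node $i$ has value at most $2^{1-i}M\sigma$, and its other action refers to $|I_i|\ge2^{1-i}M$ closed nodes. Thus none of these actions is improving. No closing action is improving, since the prices are positive. Opening a closed node has reduced cost $-\sigma$.
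\end{proof}

A policy is \emph{ready for} $(p,d)$ if it displays $(p,d)$ with $d_{k+1}=1$, and the root uses branch $1-d_k$, which holds the predecessor of $(p,d)$.

\begin{lemma}\label{lem:round}
From a policy that is ready for $(p,d)$, the $w$-rule reaches $x(p,d)$. If $(p,d)$ has a successor, the rule then reaches a policy that is ready for it.
\end{lemma}
\begin{proof}
Put $h=d_k$. Except in Step 3, the switches below change neither the root nor the branch that it uses. They preserve feasibility, so Lemma \ref{lem:switch} applies to them.

\emph{Step 1.} Switches of the first fast class continue until the policy is settled. By \eqref{prices}, the prices are now negative in branch $h$ and positive in the other branch. The second class therefore closes every open barrier node of branch $h$, and no other node. This does not affect the control nodes. Next, counter node $k+1$ is switched, so that $d_{k+1}=0$, and the policy is settled again.

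Now all prices are positive. No fast action is improving until a control node is switched again. Lemma \ref{lem:stable} applies to branch $1-h$, and all control actions have score at most $3\sigma$ by (a) and (b).

\emph{Step 2.} We maintain the property that all nonprescribed barrier nodes of branch $h$ are closed. They have value $\sigma$. A prescribed node has value $0$ if it is open and at least $8\sigma$ if it is closed. Since $2M\ge M+8$ and $|I_i|\ge2^{-i}M+8$, we obtain
\[
E_h\ge M\sigma,\qquad Y_{h,i}\ge d_i2^{-i}M\sigma .
\]
Each inequality has an excess of at least $8\sigma$ if the node uses an action other than the one given by $(p,d)$, or if its action refers to a closed prescribed node.

Suppose that branch $h$ does not yet hold $(p,d)$. Then root action $h$ is at least $f(p,d)+8\sigma$, so it is not improving by \eqref{omega} and \eqref{step}. On the other hand, some action in branch $h$ has score at least $8\sigma$. If a prescribed node is closed, its opening action has such a score. Otherwise, if the exponent node does not use $p$, action $p$ has such a score. In the remaining case, the correct action of a wrongly set digit node has such a score.

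The rule therefore opens a prescribed node of branch $h$ or switches an exponent or digit node of branch $h$. This maintains the property. By Lemma \ref{lem:switch}, branch $h$ holds $(p,d)$ after finitely many switches.

\emph{Step 3.} Lemma \ref{lem:stable} now applies to both branches. Root action $h$ has score $M2^{-k}\sigma/\omega\ge4\sigma$, and all other scores are at most $3\sigma$. So this action enters. The switched policy is feasible, and by Lemma \ref{lem:switch} the method moves to $x(p,d)$.

\emph{Step 4.} All improving actions of main nodes now have score $\sigma$. If $d\ne0$, the rule switches the counter node with the largest $i\le k$ such that $d_i=1$, by (a) and (b). If $d=0$ and $p<P$, it switches the phase node to $p+1$. In both cases the new policy displays the successor of $(p,d)$ with $d_{k+1}=1$, and it is ready for this label.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
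The assumptions give $4m\le2^{m/500}$, and hence $m>7000$. Put
\[
M=\lfloor m/400\rfloor\ge m/500,\qquad P=\lfloor(n-m)/14\rfloor\ge(n-m)/15,\qquad \omega=2\beta/\kappa,
\]
and define $k$ by \eqref{omega}. Then $M\ge17$ and $M\le P\le n\le2^M$. Also
\[
2<\frac{M\kappa}{16\beta}<2^k\le\frac{M\kappa}{8\beta}\le2^M,
\]
so the parameters are admissible.

The construction has $8|I|+8M+3k+11\le180M\le m/2$ nodes. Seven nodes have $P$ actions and the others have at most two. Thus the number of variables exceeds the number of nodes by at most $7P+m/2\le n-m$. We reach exactly $m$ rows by adding nodes with a single hidden action $0$. We reach exactly $n$ columns by adding hidden constant actions $1$ at node 2. The new actions get weight $1$ and are never improving at a policy.

Start from any policy that is ready for the second label. By Lemmas \ref{lem:bfs} and \ref{lem:round}, the $w$-rule visits all BFSs, and their number is
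\[
P2^k\ge\frac{n-m}{15}\cdot\frac{m}{500}\cdot\frac{\kappa}{16\beta}.
\]
By Lemma \ref{lem:realize}, we may rewrite the equations so that the largest distance rule does the same under every scaling.

Finally, scale the two root columns to norm $\beta\sqrt m$ and all other columns to norm $\sqrt m$. The column ratio is then exactly $\beta$. As $\eta\to0$, the positive root variables tend to $\omega/\beta=2/\kappa\le1$. All other positive elements of BFSs tend to their former values, which lie in $[1,2-2^{-k}]$. Hence $\gamma/\delta<\kappa$ for small $\eta$. The last claim follows from $c^\top x^0<M$, $c^\top\bar x-z^*=M2^{-P-k}$ and $P+k\le n-m$.
\end{proof}

\subsection{Bounds for nondegenerate problems}
In the above example, only degenerate pivots bring long columns into the basis. In a nondegenerate problem, such pivots must make progress themselves. We show that this lowers the exponent of $1/\beta$. Put
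\[
\theta=1-\frac1{1+8\kappa\log(m+1)} .
\]

Let the problem be nondegenerate with $\gamma/\delta\le\kappa$. After multiplying $A$ and $b$ by a constant, all column norms lie in $[\beta,1]$. Let $f_t$ be the objective value after $t$ iterations. Let $\rho_t$ and $L_t$ be the score and the column norm of the variable that enters next. Then
\begin{equation}\label{progress}
f_t-f_{t+1}\ge\delta\rho_tL_t .
\end{equation}
For $u<t$, every variable that is basic at time $t$ but not at time $u$ has entered in between. By \eqref{identity}, there is a set $J\subseteq\{u,\dots,t-1\}$ with $|J|\le m$ and
\begin{equation}\label{window}
f_u-f_t\le\gamma\rho_u\sum_{i\in J}L_i .
\end{equation}

\begin{lemma}\label{lem:interval}
Let $s\le t$, and suppose that $\rho_u\ge\rho>0$ for $s\le u<t$. Put $U=(f_s-f_t)/(\beta\delta\rho)$. Then $t-s+1\le2(1+U)^\theta$.
\end{lemma}
\begin{proof}
We use induction on $t-s$. By \eqref{progress}, $t-s+1\le1+U$. If $1+U\le8\kappa(m+1)$, this suffices, because
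\[
(8\kappa(m+1))^{1-\theta}\le\exp\frac{1+\log_2(8\kappa)}{8\kappa}\le e^{1/2}<2 .
\]

Assume that $1+U>8\kappa(m+1)$. We split $\{s,\dots,t\}$ into at most $m+1$ shorter intervals whose parameters $U_i$ satisfy
\begin{equation}\label{split}
\sum_iU_i\le\Bigl(1-\frac1{4\kappa}\Bigr)U .
\end{equation}
Let $h<t$ be the last index with $f_h-f_t\ge(f_s-f_t)/2$.

If $\rho_u\ge2\rho$ for all $s\le u<h$, take $\{s,\dots,h\}$ with the lower bound $2\rho$ and $\{h+1,\dots,t\}$ with the lower bound $\rho$. Their parameters are at most $U/4$ and $U/2$, so \eqref{split} holds.

Otherwise, some $u$ with $s\le u<h$ has $\rho_u<2\rho$. From \eqref{window} and \eqref{progress} we get
\[
\frac{f_s-f_t}2\le f_u-f_t\le2\gamma\rho\sum_{i\in J}L_i\le2\kappa\sum_{i\in J}(f_i-f_{i+1}).
\]
Cut between $i$ and $i+1$ for every $i\in J$, and keep the lower bound $\rho$. This removes at least a fraction $1/(4\kappa)$ of the decrease, so \eqref{split} holds again.

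By \eqref{split} and our assumption on $U$, we have $\sum_i(1+U_i)\le(1-1/(8\kappa))(1+U)$. The induction hypothesis and concavity give
\[
t-s+1\le2\sum_i(1+U_i)^\theta\le2(m+1)^{1-\theta}e^{-\theta/(8\kappa)}(1+U)^\theta=2(1+U)^\theta .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:ndupper}
For a nondegenerate LP with $\gamma/\delta\le\kappa$, the simplex method with the largest distance rule takes at most
\[
2(n-m)\Bigl(1+\frac{m\kappa}\beta\Bigr)^{\theta}\bigl(1+\log_2(m\kappa)\bigr)
\]
iterations.
\end{theorem}
\begin{proof}
Put $G_t=f_t-z^*$. Applying \eqref{identity} to an optimal BFS gives $\rho_u\ge G_u/(m\gamma)$. Suppose that $G_s>0$, and let $t$ be the last index with $G_t>G_s/2$. Lemma \ref{lem:interval} applies with $\rho=G_s/(2m\gamma)$ and $U\le m\kappa/\beta$. Hence the gap is halved within $2(1+m\kappa/\beta)^\theta$ iterations.

The rest is the argument of \cite{km2013}. Let $\bar c^*\ge0$ be the reduced cost vector of an optimal basis, so that $G_t=(\bar c^*)^\top x^t$. Some $j$ satisfies $\bar c_j^*x_j^s\ge G_s/m$, and then $x_j^t\le m\gamma G_t/G_s$ for all $t$. After $\lfloor\log_2(m\kappa)\rfloor+1$ halvings this is less than $\delta$. So $x_j$, which was positive at time $s$, stays zero from then on. At most $n-m$ indices have $\bar c_j^*>0$, and the bound follows.
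\end{proof}

The next example limits any further improvement.

\begin{theorem}\label{thm:ndlower}
Let $0<\alpha\le1/10$, and let $k,r$ be positive integers with $r$ odd. There is a nondegenerate LP with $rk+1$ constraints, $2rk+1$ variables, a bounded feasible region and
\[
\frac\gamma\delta\le\frac{1+3\alpha}{1-3\alpha},\qquad \beta\ge\frac12\Bigl(\frac\alpha r\Bigr)^{k-1},
\]
on which the largest distance rule takes $(r+1)^k-1$ iterations from a suitable initial basis, under every scaling.
\end{theorem}
\begin{proof}
Put $\nu=\alpha/r$. After node 1, take nodes $(l,i)$ for $1\le l\le k$ and $1\le i\le r$, ordered by the layer $l$. Node $(l,i)$ has right-hand side $1$ and the actions $\pm u_{l-1}$, where
\[
u_0=1,\qquad u_l=\nu\sum_{i=1}^r(-1)^{i-1}y_{l,i}.
\]
Both actions have weight
\[
w_{l,i}=\frac{2\nu^{l-1}}{\chi_{l,i}},\qquad\text{where}\quad\chi_{l,i}=1+\frac{lr-i+1}{kr+1}\in(1,2).
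\]
In \eqref{weightrow} we set $b_1=1+\sum_{l,i}w_{l,i}$.

The row of $(l,i)$ reads
\[
x^+_{l,i}+x^-_{l,i}=1+(-1)^{i-1}\Delta_l,
\]
where $\Delta_k=0$ and $\Delta_l=\nu\sum_{i'}(x^+_{l+1,i'}-x^-_{l+1,i'})$ for $l<k$. Downward induction gives $|\Delta_l|\le\alpha/(1-\alpha)$, both for every feasible solution and for the basic solution of every policy. The weights increase with $i$, so $0\le\sum_i(-1)^{i-1}w_{l,i}\le2\nu^{l-1}$. Hence \eqref{weightrow} gives
\[
|x_0-1|\le\frac{2\alpha}{(1-\alpha)(1-\nu)}<3\alpha .
\]
Thus the variables of each node sum to a number in $[1-3\alpha,1+3\alpha]$. It follows that the feasible region is bounded, the feasible bases are exactly the policies, the problem is nondegenerate, and $\gamma/\delta$ is as claimed.

Start from the policy with all $y_{l,i}>0$. Suppose that, in every layer $l$, the first $t_l$ values are negative and the others are positive. Since $r$ is odd, induction on $l$ gives $|y_{l,i}|=\nu^{l-1}$ and $u_l=(-1)^{t_l}\nu^l$. A node has an improving action exactly when its value is positive, and the score is then $\chi_{l,i}$. So the $w$-rule takes the largest $l$ with $t_l<r$ and switches node $(l,t_l+1)$.

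This switch changes the sign of $u_l$, and therefore of all values in later layers. It increases $t_l$ by one and resets $t_{l+1},\dots,t_k$ from $r$ to $0$. The rule thus counts in base $r+1$ and takes $(r+1)^k-1$ iterations. All weights lie in $[\nu^{k-1},2)$, so Lemma \ref{lem:realize} completes the proof.
\end{proof}

\begin{corollary}\label{cor:exponent}
Fix $\kappa>1$. Let $F(m,\beta)$ be the maximum number of iterations of the largest distance rule over all nondegenerate LPs with at most $m$ constraints, at most $2m$ variables, $\gamma/\delta\le\kappa$ and column ratio at least $\beta$. For large $m$ and $2^{-\sqrt m}\le\beta\le2^{-(\log m)^3}$,
\[
F(m,\beta)=\beta^{-1+\Theta(1/\log m)},
\]
where the implied positive constants depend only on $\kappa$.
\end{corollary}
\begin{proof}
Theorem \ref{thm:ndupper} gives $F\le O(m^2\log m)\,\beta^{-\theta}$. In the stated range, the first factor is at most $\beta^{-O(1/(\log m)^2)}$. This proves the upper bound.

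For the lower bound, fix $\alpha\le1/10$ with $(1+3\alpha)/(1-3\alpha)\le\kappa$. Let $r$ be the largest odd integer with $r\le\sqrt m$, and let $k$ be the largest integer with $2(r/\alpha)^{k-1}\le1/\beta$. Then $k\le1+\sqrt m/3$, so $rk+1\le m$. Theorem \ref{thm:ndlower} gives
\[
F\ge r^k\ge(2\beta)^{-\log r/\log(r/\alpha)}\ge\beta^{-1+O(1/\log m)} .\qedhere
\]
\end{proof}

\subsection{A lower bound independent of the norm}
Our examples resist every scaling, but general row operations are more powerful. Under a positivity assumption, they remove $\beta$ from \eqref{upper} at a polynomial cost.

\begin{proposition}\label{prop:orth}
Suppose that the feasible region is bounded and contains a vector whose elements are all positive. If the rows of $A$ are orthonormal, then $\beta\ge\delta/(\sqrt n\,\gamma)$.
\end{proposition}
\begin{proof}
All columns have norm at most $1$. Fix $j$. By duality for the problem of maximizing $x_j$, there is a vector $y$ with $A^\top y\ge e_j$ and $b^\top y\le\gamma$. Each variable $x_i$ is at least $\delta$ in some BFS $x$, and $(A^\top y)^\top x\le\gamma$. Hence $0\le a_i^\top y\le\gamma/\delta$ for all $i$. We conclude that
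\[
1\le a_j^\top y\le\|a_j\|\,\|y\|=\|a_j\|\,\|A^\top y\|\le\|a_j\|\sqrt n\,\gamma/\delta .\qedhere
\]
\end{proof}

Without the positive vector, no transformation $T$ that depends only on $A$ can play this role. Since $a\mapsto\|Ta\|$ is a norm, this is a consequence of the next theorem.

\begin{theorem}\label{thm:norm}
For every odd $m\ge5$, there is a matrix $A$ with $m$ independent rows and fewer than $m^2$ columns that has the following property. For every norm on $\mathbb R^m$, there are vectors $b,c$ and an initial basis such that the feasible region is bounded, $\gamma/\delta\le2$, and the largest distance rule with this norm generates $2^{(m-3)/2}$ different BFSs.
\end{theorem}
\begin{proof}
Put $k=(m-3)/2$. Let $(A',b',c')$ be the triangular problem in the proof of Theorem \ref{thm:ndlower} with $r=1$ and $\alpha=1/10$. It has $k+1$ rows, $m-2$ columns and $\gamma/\delta\le13/7$, and its first row $w$ is positive.

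Let $\varphi(t)=(1,t,\dots,t^{m-1})^\top$. For a small $\eta>0$, define
\[
V_s=\bigl[\varphi(s)\ \ \eta\varphi'(s)\ \cdots\ \eta\varphi^{(k)}(s)\bigr],\qquad
A=\bigl[V_1A'\ \cdots\ V_mA'\bigr].
\]
Each $V_s$ has independent columns. Column $j$ of block $s$ is $w_j\varphi(s)+O(\eta)$. The column of $x_0$ in this block is exactly $\varphi(s)$, so $A$ has rank $m$.

Given a norm, choose $s\in\{1,\dots,m\}$ that maximizes $\|\varphi(s)\|$. The vectors $\varphi(1),\dots,\varphi(m)$ form a basis. Hence $\|\varphi^{(i)}(s)\|\le C\|\varphi(s)\|$ for $i\le k$, where $C$ depends only on $m$. Column $j$ of block $s$ therefore has norm $w_j\|\varphi(s)\|(1+O(\eta))$, uniformly over all norms. As in Lemma \ref{lem:realize}, we can fix $\eta$ in advance so that these norms preserve all strict inequalities between the scores of the $w$-rule for $(A',b',c')$.

Put $b=V_sb'$, and let $y$ be the coefficient vector of the polynomial $(t-s)^{m-1}$. Then $y^\top V_s=0$. The product of $y$ with column $j$ of a block $s'\ne s$ is $w_j(s'-s)^{m-1}+O(\eta)$, which is positive for small $\eta$ because $m$ is odd. Thus all variables outside block $s$ vanish, and the feasible region is a copy of that of $(A',b')$.

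All policies of block $s$ span the range of $V_s$. So one set $S$ of other columns extends each of them to a basis. Use the costs $c'$ on block $s$ and $0$ on $S$. Give the remaining columns costs so large that they are not improving at any of these finitely many bases. A column of block $s$ is a combination of the columns of the current policy alone. Its reduced cost and ratio test are therefore those of $(A',b',c')$, and the rule visits all $2^k$ BFSs.
\end{proof}

\section{Conclusion}
In this paper, we showed that the dependence on $\beta$ in \eqref{upper} is a property of the largest distance rule itself. In the range of Theorem \ref{thm:main}, and with the lexicographic ratio test, the whole product $(n-m)m\gamma/(\beta\delta)$ is attained up to a constant under every scaling. For nondegenerate problems in the range of Corollary \ref{cor:exponent}, the exponent of $1/\beta$ can be lowered by $\Theta(1/\log m)$ and by no more. Our results do not determine the logarithmic factor in the second bound of \eqref{upper}, or the exact nondegenerate exponent when $\gamma/\delta$ grows with $m$.

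\begin{thebibliography}{99}
\bibitem{kitahara2025} T. Kitahara, ``Bounds for the number of basic feasible solutions generated by the simplex method with the largest distance rule,'' arXiv:2507.04672, 2025.
\end{thebibliography}

\end{document}
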